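# A Note on Extending Binary Margin Bounds to Multiple Classes Along an Electrical Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule for turning the complexities of pairwise binary problems into a multi-class generalization bound is presented. The sum over all pairs of classes is replaced by the cost $\Gamma$ of the cheapest electrical network on the classes in which all effective resistances are at most one. The bound applies to arbitrary function classes. The quantity $\Gamma$ never exceeds the sum of squared class-wise complexities that governs state-of-the-art bounds, and it can be smaller by a factor of the order of the number $d$ of classes. For every matrix of pairwise complexities with entries above a universal constant, a lower bound matches up to a factor $O(\sqrt{\log d})$, and up to a constant factor at risk levels below $1/d$.

## 1 Introduction

Margin bounds for binary linear classifiers are by now known up to constant factors [1–3]. For $d$ classes, Dogan, Glasmachers, and Igel [4] add up one binary bound per pair of classes and obtain an $\tilde O(d^2)$ scaling. Later work reduced this to a linear [5] and then a sublinear dependence [6–8]. For general function classes, Foster and Rakhlin [9] obtain the factor $\sqrt d\,\log^{3/2+\epsilon}\ell$ over the class-wise worst-case Rademacher complexity at sample size $\ell$. For multi-class support vector machines (SVMs), Lei et al. [10] obtain the rate $\tilde O\big((\sum_c\|w_c\|^2/\ell)^{1/2}\big)$, see also [11]. These rates charge every class its full complexity, even if it differs little from another class.

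In this note, we determine what the pairwise complexities imply about the multi-class problem. The next section fixes the notation. Section 3 proves our main result, which combines the pairs through an electrical network, and a lower bound for each matrix of pairwise complexities. Section 4 applies the result to SVMs and shows that the gain over the above rates can be polynomial in $d$.

## 2 Margins and Complexities in Multi-category Classification

Let $Y=\{1,\dots,d\}$ with $d\ge2$, and let $S$ consist of $\ell$ independent draws from a distribution $P$ on $Z=X\times Y$. We write $P_S$ for the empirical measure and $Qh$ for the mean of $h$ under $Q$. A function $f:X\to\mathbb R^d$ predicts $\arg\max_c f_c(x)$. For $z=(x,y)$, its margin against class $c$ and its overall margin are

$$g_f(z,c)=\tfrac12\big(f_y(x)-f_c(x)\big),\qquad M_f(z)=\min_{c\ne y}g_f(z,c).$$

The risk, with ties counted as errors, and two empirical risks are

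$$\mathcal R(f)=P(M_f\le0),\qquad \mathcal R_S^{\rm mar}(f)=P_S(M_f<1),\qquad \mathcal R_S^{\max}(f)=P_S\max\{0,1-M_f\}.$$

The last one uses the loss of Crammer and Singer [12] and is at most the empirical sum loss in [4]. As in [4], a class $\mathbb F$ of such functions induces the binary classes $\mathbb F^{(c,e)}=\{\frac12(f_c-f_e)\mid f\in\mathbb F\}$.

The letter $K$ denotes universal constants that may change between occurrences. We set $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$ and assume all suprema to be measurable. For a class $G$ of real functions on any domain and independent uniform signs $\sigma_i$, let

$$\operatorname{rad}(G)=\max_{1\le n\le\ell}\ \sup_{t_1,\dots,t_n}\frac1{\sqrt n}\,\mathbb E\sup_{g\in G}\sum_{i=1}^n\sigma_ig(t_i).$$

Points may be repeated. We use three standard facts (e.g., [1, 13]).

**(F1)** If every $\varphi_t$ is $L$-Lipschitz, then the functions $t\mapsto\varphi_t(g(t))$, $g\in G$, form a class with $\operatorname{rad}\le L\operatorname{rad}(G)$. This is the contraction lemma.

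**(F2)** The classes of sums, of differences, and of minima of $g\in G$ and $h\in H$ each have $\operatorname{rad}\le\operatorname{rad}(G)+\operatorname{rad}(H)$. For minima, use (F1) and $2\min\{g,h\}=g+h-|g-h|$.

**(F3)** Let $G$ be $[0,1]$-valued and let $Q_n$ be the empirical measure of $n\le\ell$ independent draws from $Q$. Each of $\sup_g(Qg-Q_ng)$ and $\sup_g(Q_ng-Qg)$ exceeds $\big(2\operatorname{rad}(G)+\sqrt{s/2}\big)/\sqrt n$ with probability at most $\exp(-s)$.

## 3 Extending Bounds Along a Network of Classes

The pairwise problems are linked, because $f_a-f_b$ is the sum of the differences along any path from $a$ to $b$. It is also the average of such sums under any unit flow from $a$ to $b$. Hence a hard comparison can be routed through easy ones, and each pair can serve many comparisons. We describe the binary problems by their worst-case Rademacher complexities, the measure also used in [9, 10].

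**Assumption 1** *The symmetric matrix $\mathcal C=(\mathcal C_{ce})$ satisfies, for all $c<e$ and all $x_1,\dots,x_\ell\in X$,*

$$\mathbb E\sup_{g\in\mathbb F^{(c,e)}}\frac1\ell\sum_{i=1}^\ell\sigma_ig(x_i)\le\frac{\mathcal C_{ce}}{\sqrt\ell}.$$

The matrix may depend on $\ell$, so every bounded class is covered. A *network* is a family of weights $\nu_{ce}\ge0$, $c<e$. It is *admissible* if

$$(u_a-u_b)^2\le\sum_{c<e}\nu_{ce}(u_c-u_e)^2\qquad\text{for all }u\in\mathbb R^d\text{ and }a,b\in Y.\tag{1}$$

With the weights read as conductances, this says that all effective resistances are at most one [14]. We define

$$\Gamma(\mathcal C)=\inf\Big\{\sum_{c<e}\nu_{ce}\,\mathcal C_{ce}^2\ \Big|\ \nu\text{ admissible}\Big\}.\tag{2}$$

The largest effective resistance is familiar from mistake bounds for labeling graph vertices [15], and (2) is a convex program of the kind studied in [16].

**Theorem 1** *Let Assumption 1 hold, let $\Gamma=\max\{1,\Gamma(\mathcal C)\}$, and fix $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathbb F$ with $\mathcal R(f)>0$ satisfies*

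$$\mathcal R(f)\le\mathcal R_S^{\rm mar}(f)+K\sqrt{\frac{\mathcal R(f)}{\ell}\Big(\Gamma\log\frac d{\mathcal R(f)}+\log\frac1\delta\Big)}.\tag{3}$$

The theorem follows from Lemma 1 and from Proposition 1 with $A=8\Gamma$. Both concern the scalar class $G_{\mathbb F}=\{g_f\mid f\in\mathbb F\}$ on $Z\times Y$. The passage to a scalar class on an enlarged domain follows [10].

### 3.1 Routing Comparisons Through the Network

**Lemma 1** *Under Assumption 1, $\operatorname{rad}(G_{\mathbb F})\le\sqrt{8\Gamma(\mathcal C)}$.*

*Proof.* We first show that, for $n\le\ell$ and $\alpha\in\mathbb R^n$,

$$\mathbb E\sup_{g\in\mathbb F^{(c,e)}}\sum_{i=1}^n\sigma_i\alpha_ig(x_i)\le\sqrt8\,\mathcal C_{ce}\|\alpha\|_2.\tag{4}$$

By homogeneity, let $\|\alpha\|_2^2=\ell$. Put $k_i=\lceil\alpha_i^2\rceil$, so that $\sum_ik_i\le2\ell$. Let the $\xi_i$ be independent, with $\xi_i$ a sum of $k_i$ independent signs. Then $\xi_i$ has the law of $\sigma_i|\xi_i|$, and Khintchine's inequality gives $\mathbb E|\xi_i|\ge\sqrt{k_i/2}\ge|\alpha_i|/\sqrt2$. By contraction and Jensen's inequality, the left side of (4) is at most $\sqrt2\,\mathbb E\sup_g\sum_i\xi_ig(x_i)$. This is a Rademacher sum over at most $2\ell$ points, and adding points cannot decrease its expected supremum. Applying Assumption 1 to two blocks of $\ell$ points proves (4).

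Now let $\nu$ be admissible. By (1), the map $\big(\sqrt{\nu_{ce}}(u_c-u_e)\big)_{c<e}\mapsto u_a-u_b$ is a well-defined linear functional of norm at most one on a subspace of Euclidean space. So there are vectors $\theta^{ab}$ with $\|\theta^{ab}\|_2\le1$ and

$$u_a-u_b=\sum_{c<e}\theta^{ab}_{ce}\sqrt{\nu_{ce}}\,(u_c-u_e)\qquad\text{for all }u\in\mathbb R^d.\tag{5}$$

Take $n\le\ell$ points $((x_i,y_i),b_i)\in Z\times Y$. Applying (5) with $u=f(x_i)/2$, then (4), and then the Cauchy–Schwarz inequality yields

$$\mathbb E\sup_f\sum_i\sigma_ig_f\big((x_i,y_i),b_i\big)\le\sum_{c<e}\sqrt{8\nu_{ce}}\,\mathcal C_{ce}\Big(\sum_i(\theta^{y_ib_i}_{ce})^2\Big)^{1/2}\le\Big(8n\sum_{c<e}\nu_{ce}\mathcal C_{ce}^2\Big)^{1/2}.$$

It remains to take the infimum over $\nu$. □

### 3.2 From Comparisons to the Risk

In Lemma 1 the competing class of each example is fixed, whereas in $M_f$ it depends on $f$. The sup-norm covers used in [9, 10] handle this at the price of powers of $\log\ell$. We instead cover the error regions together with their competing classes.

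**Proposition 1** *If $A\ge1$ and $\operatorname{rad}(G_{\mathbb F})\le\sqrt A$, then the conclusion of Theorem 1 holds with $A$ in place of $\Gamma$.*

We may assume that $P$ has no atoms, by appending to $x$ an independent uniform variable that all $f$ ignore. A *probe of mass $r>0$* is a pair $\pi=(E,\chi)$ of a set $E\subseteq Z$ with $P(E)=r$ and a measurable map $\chi:Z\to Y$ with $\chi(x,y)\ne y$. Let $Q_\pi$ be the law of $(z,\chi(z))$ for $z\sim P(\cdot\mid E)$. The first of two auxiliary lemmas is a form of Maurey's empirical method [17].

**Lemma 2** *Let $T$ be a $[0,1]$-valued class on $Z\times Y$ with $\operatorname{rad}(T)\le B$, where $B\ge1$ and $144B^2\le\ell$. There is a set $N$ of probes of mass $r$ with $\log|N|\le146B^2\log(d/r)$ such that every probe $\pi$ of mass $r$ has a $\pi'\in N$ with $\sup_{\tau\in T}|Q_\pi\tau-Q_{\pi'}\tau|\le\frac12$.*

*Proof.* Let $n=\lceil144B^2\rceil\le\ell$. Let $W_\pi\subseteq(Z\times Y)^n$ consist of the tuples on which the average of every $\tau\in T$ is within $\frac14$ of $Q_\pi\tau$. By (F3) with $s=2$, we have $Q_\pi^n(W_\pi)\ge\frac12$. Let $\mu$ be the product of $P$ and the uniform distribution on $Y$. Since $Q_\pi\le(d/r)\mu$, it follows that $\mu^n(W_\pi)\ge\frac12(r/d)^n$.

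Probes with $\sup_\tau|Q_\pi\tau-Q_{\pi'}\tau|>\frac12$ have disjoint sets $W_\pi$ and $W_{\pi'}$. A family of probes that are pairwise separated in this sense therefore has at most $2(d/r)^n$ members. Let $N$ be a maximal such family. □

**Lemma 3** *Let $H$ be a $[0,1]$-valued class on $Z$ with $\operatorname{rad}(H)\le B$ whose members vanish outside a fixed set $E$ of mass $r$. With probability at least $1-2\exp(-s)$,*

$$\sup_{h\in H}(Ph-P_Sh)\le(2B+3\sqrt s)\sqrt{r/\ell}.$$

*Proof.* Let $n$ be the number of training points in $E$, let $Q=P(\cdot\mid E)$, and put $\beta=2B+\sqrt{s/2}$. We use the Chernoff bound, and (F3) conditionally on $n$. With the stated probability,

$$n\ge r\ell-\sqrt{2r\ell s}\qquad\text{and}\qquad \ell P_Sh\ge nQh-\beta\sqrt n\quad\text{for all }h\in H.$$

If $n\le r\ell$, this gives $\ell P_Sh\ge r\ell\,Qh-(\beta+\sqrt{2s})\sqrt{r\ell}$. If $n>r\ell$, the same follows on multiplying the second inequality by $r\ell/n$, because $P_Sh\ge0$. Finally, $rQh=Ph$. □

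*Proof of Proposition 1.* Fix $\rho\in(0,1]$ and $\delta'\in(0,1)$. For $j\ge0$ put

$$\rho_j=(3/4)^j\rho,\qquad\gamma_j=\frac12-\frac1{2(j+1)},\qquad B_j=4j^3\sqrt A.$$

Let $J\ge0$ be the largest integer with $144B_J^2\le\ell$.

*Step 1: a tree of probes.* For a sequence $\omega=((E_1,\chi_1),\dots,(E_j,\chi_j))$ of probes, define

$$M_f^\omega(z)=\min\big(\{1\}\cup\{g_f(z,\chi_i(z))\mid i\le j,\ z\in E_i\}\big).$$

Then $M_f^\omega\ge\min\{1,M_f\}$, and extending $\omega$ can only decrease $M_f^\omega$. For fixed $\omega$, (F1) and (F2) show that $\{M_f^\omega\mid f\in\mathbb F\}$ has $\operatorname{rad}\le j\sqrt A$.

Let $\Omega_0$ contain only the empty sequence. For $1\le j\le J$ and $\omega\in\Omega_{j-1}$, consider the functions

$$\tau_f^\omega(z,c)=\operatorname{clip}\left(\frac{\min\{M_f^\omega(z)-\gamma_{j-1},\ \gamma_j-g_f(z,c)\}}{\gamma_j-\gamma_{j-1}}\right),\qquad f\in\mathbb F.$$

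They form a class with $\operatorname{rad}\le2j(j+1)\cdot j\sqrt A\le B_j$. Let $N(\omega)$ be the set that Lemma 2 provides for this class and mass $\rho_{j-1}/2$. Let $\Omega_j$ consist of all extensions of an $\omega\in\Omega_{j-1}$ by a member of $N(\omega)$. These sets do not depend on $S$, and

$$\log|\Omega_j|\le\sum_{i=1}^j146B_i^2\log(2d/\rho_{i-1})\le Kj^8A\log(d/\rho).\tag{6}$$

*Step 2: a path for each $f$.* Let $\mathcal R(f)\le\rho$. We construct $\omega_j\in\Omega_j$, each extending its predecessor, such that

$$P\big(M_f^{\omega_j}\le\gamma_j\big)\ge\mathcal R(f)-\rho_j\qquad(0\le j\le J).\tag{7}$$

This is trivial for $j=0$. Given $\omega=\omega_{j-1}$, put $r=\rho_{j-1}/2$. If $P(M_f^\omega\le\gamma_j)\ge\mathcal R(f)-r$, then any extension works, because $r\le\rho_j$.

Otherwise the set $\{M_f\le0,\ M_f^\omega>\gamma_j\}$ has mass greater than $r$. Let $E$ be a subset of mass $r$, and let $\chi(z)$ be the first class attaining the minimum in $M_f(z)$. The probe $\pi=(E,\chi)$ has $Q_\pi\tau_f^\omega=1$. Hence some $\pi'=(E',\chi')\in N(\omega)$ has $Q_{\pi'}\tau_f^\omega\ge\frac12$, and we obtain $\omega_j$ by appending $\pi'$.

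The points $z\in E'$ with $\tau_f^\omega(z,\chi'(z))>0$ have mass at least $r/2$. They satisfy both $M_f^\omega(z)>\gamma_{j-1}$ and $M_f^{\omega_j}(z)<\gamma_j$. Therefore

$$P\big(M_f^{\omega_j}\le\gamma_j\big)\ge P\big(M_f^\omega\le\gamma_{j-1}\big)+\rho_{j-1}/4\ge\mathcal R(f)-\rho_j.$$

*Step 3: summing along the path.* Let $\psi(t)=\operatorname{clip}(2-2t)$. For $\omega\in\Omega_j$ with predecessor $\omega^-$, put $h_f^\omega=\psi(M_f^\omega)-\psi(M_f^{\omega^-})$. These functions take values in $[0,1]$ and vanish outside the set of the last probe of $\omega$. For fixed $\omega$ they form a class with $\operatorname{rad}\le4j\sqrt A$.

Apply Lemma 3 to each $\omega\in\Omega_j$, $1\le j\le J$, with $s_j=\log(2^{j+1}|\Omega_j|/\delta')$. All conclusions hold together with probability at least $1-\delta'$. Along the path of $f$, we have $\sum_jh_f^{\omega_j}=\psi(M_f^{\omega_J})$. This function is at most the indicator of $\{M_f<1\}$, and by (7) its mean is at least $\mathcal R(f)-\rho_J$. Consequently,

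$$\mathcal R(f)-\mathcal R_S^{\rm mar}(f)\le\rho_J+\sum_{j=1}^J\big(8j\sqrt A+3\sqrt{s_j}\big)\sqrt{\frac{\rho_{j-1}}{2\ell}}.$$

Maximality of $J$ gives $\rho_J\le\sqrt{\rho_J}\le12B_{J+1}\sqrt{\rho_J/\ell}\le K\sqrt{\rho A/\ell}$. By (6) and the geometric decay of $\rho_j$, the right side above is thus at most

$$K\sqrt{\frac\rho\ell\Big(A\log\frac d\rho+\log\frac1{\delta'}\Big)}.$$

Take a union bound over $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\delta'=\delta\rho/2$, noting that $\log(2/\rho)\le A\log(d/\rho)$. For each $f$, use the value with $\rho/2<\mathcal R(f)\le\rho$. □

Theorem 1 has two consequences in which the right side can be evaluated on the training data.

**Corollary 1** *In the setting of Theorem 1, let $\ell\ge\Gamma$. Each of the following holds with probability at least $1-\delta$ for all $f\in\mathbb F$:*

$$\mathcal R(f)\le\mathcal R_S^{\rm mar}(f)+K\Big(\sqrt{\mathcal R_S^{\rm mar}(f)\,\varepsilon}+\varepsilon\Big),\tag{8}$$

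$$\mathcal R(f)\le\mathcal R_S^{\max}(f)+K\log(2\ell)\sqrt{\frac{\Gamma\log d+\log(1/\delta)}\ell}.\tag{9}$$

*Here $\varepsilon=\big(\Gamma\log(d/r)+\log(1/\delta)\big)/\ell$ with $r=\max\{\mathcal R_S^{\rm mar}(f),\Gamma/\ell\}$.*

*Proof.* Inequality (8) is trivial if $\mathcal R(f)\le r$. Otherwise (3) gives $\mathcal R(f)\le\mathcal R_S^{\rm mar}(f)+K\sqrt{\mathcal R(f)\varepsilon}$, which we solve for $\mathcal R(f)$.

For (9), apply Theorem 1 to $\mathbb F/t$ for $t\in\{1,\frac12,\frac14,\dots\}$ with confidence parameter $\delta t/2$. Rescaling multiplies $\Gamma(\mathcal C)$ by $t^{-2}$. Let $\Delta$ be the square root in (9). Since $\mathcal R(f)\log(d/\mathcal R(f))\le2\log d$, we get $P_S(M_f<t)\ge\mathcal R(f)-K\Delta/t$. After doubling $K$, this holds for all $t\in(0,1]$. Now insert it into $\mathcal R_S^{\max}(f)\ge\int_{1/\sqrt\ell}^1P_S(M_f<t)\,\mathrm dt$. □

### 3.3 A Lower Bound for Each Complexity Matrix

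Let $X$ be the unit ball of an infinite-dimensional separable Hilbert space. Let $\mathbb F_{\mathcal C}$ consist of all $f$ with $f_c=\langle w_c,\cdot\rangle$ and $\frac12\|w_c-w_e\|\le\mathcal C_{ce}$ for all $c<e$. This class satisfies Assumption 1. A pair with $\mathcal C_{ce}<1$ cannot be separated with margin one on any input, so we require the entries to exceed a constant.

**Theorem 2** *There are universal constants $\kappa,k_0>0$ such that the following holds for every $\ell$ and every $\mathcal C$ with $\mathcal C_{ce}\ge8$ for all $c<e$, where $\Gamma=\Gamma(\mathcal C)$.*

*(a) Let $\rho=1/k$ for an integer $k\ge k_0$. There is a distribution under which, with probability at least $\frac12$, some $f\in\mathbb F_{\mathcal C}$ satisfies*

$$\mathcal R(f)=\rho\qquad\text{and}\qquad\mathcal R_S^{\rm mar}(f)\le\max\Big\{0,\ \rho-\kappa\sqrt{\rho\,\Gamma\log(1/\rho)/\ell}\Big\}.$$

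*(b) For every learning algorithm there is a distribution under which some $f\in\mathbb F_{\mathcal C}$ has $M_f\ge1$ almost surely, while the expected error of the algorithm is at least $\kappa\min\{1,\Gamma/\ell\}$.*

The proof dualizes (2) into a random vector with prescribed mean square increments, the type of process studied in [18]. Placing errors on under-sampled points is a standard device (e.g., [2]).

*Proof.* We first find $m\ge\Gamma/256$ vectors $v^j\in[0,1]^d$ and classes $c_j\ne1$ with

$$v^j_1=0,\qquad v^j_{c_j}=1,\qquad\sum_{j=1}^m(v^j_c-v^j_e)^2\le\mathcal C_{ce}^2/32\quad\text{for all }c<e.\tag{10}$$

If $d-1\ge\Gamma/256$, the unit vectors of the classes $2,\dots,d$ suffice. Assume the contrary.

Let $U$ be the compact set of vectors in $\mathbb R^d$ with minimum $0$ and maximum $1$. A network is admissible exactly if the right side of (1) is at least one on $U$. For any probability vector $(\alpha_{ce})_{c<e}$, the network $\alpha_{ce}/\mathcal C_{ce}^2$ has cost one, and so

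$$\min_{u\in U}\sum_{c<e}\alpha_{ce}(u_c-u_e)^2/\mathcal C_{ce}^2\le1/\Gamma.$$

By the minimax theorem there is a random $u\in U$ with $\mathbb E(u_c-u_e)^2\le\mathcal C_{ce}^2/\Gamma$ for all pairs. Replacing $u$ by $1-u$ where necessary, we assume $u_1\le\frac12$.

Let $\tilde u_c=\operatorname{clip}(2(u_c-u_1))$, and let $b(u)\neq 1$ be the first class with $u_{b(u)}=1$. Put $p_b=\Pr(b(u)=b)$ and, for $p_b>0$, $\bar v^b=\mathbb E[\tilde u\mid b(u)=b]$. Then $\bar v^b_1=0$ and $\bar v^b_b=1$, and Jensen's inequality gives $\sum_bp_b(\bar v^b_c-\bar v^b_e)^2\le4\mathcal C_{ce}^2/\Gamma$. Taking $\lfloor p_b\Gamma/128\rfloor$ copies of each $\bar v^b$ yields (10) with $m\ge\Gamma/128-(d-1)\ge\Gamma/256$.

Below, $\mathbf a_1,\dots,\mathbf a_d,\mathbf b_1,\mathbf b_2,\dots$ are orthonormal vectors.

(a) Let $n=mk$ and fix arbitrary labels $y_1,\dots,y_n$. Let $P$ be uniform on the examples $z_i=\big((\mathbf a_{y_i}+\mathbf b_i)/\sqrt2,\ y_i\big)$. Given distinct indices $i_1,\dots,i_m$, let $s_j=1$ if $v^j_{y_{i_j}}\le\frac12$ and $s_j=-1$ otherwise. Define $f$ by

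$$\tfrac12w_c=\sqrt2\Big(\mathbf a_c+3\sum_js_jv^j_c\,\mathbf b_{i_j}\Big).$$

By (10), $\frac14\|w_c-w_e\|^2\le4+18\,\mathcal C_{ce}^2/32\le\mathcal C_{ce}^2$, so $f\in\mathbb F_{\mathcal C}$. Every unselected example has margin one. For $z_{i_j}$ with label $y$ and for $c\ne y$, we have $g_f(z_{i_j},c)=1+3s_j(v^j_y-v^j_c)$. This is negative for $c=c_j$ if $s_j=1$, and for $c=1$ if $s_j=-1$. Thus any $m$ examples can be made the exact set of errors and of margin violations, and then $\mathcal R(f)=\rho$.

Put $\lambda=\ell/n$, $\eta=\sqrt{\log k/(18\lambda)}$, and $k_0=\exp(54)$. We define *light* examples in two cases.

- If $\eta\le\frac12$, an example is light if it occurs at most $(1-\eta)\lambda$ times in $S$. A binomial variable with mean $\lambda$ and success probability at most $\frac12$ is at most $(1-\eta)\lambda$ with probability at least $\exp(-9\eta^2\lambda)$, provided that $\eta\le\frac12$ and $\eta^2\lambda\ge3$ [19]. Here this lower bound equals $k^{-1/2}$.
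- If $\eta>\frac12$, an example is light if it does not occur in $S$. This has probability $(1-1/n)^\ell\ge\exp(-2\lambda)\ge k^{-1/2}$.

The number of light examples has mean at least $m\sqrt k\ge8m$. Its variance is at most its mean, because multinomial counts are negatively associated [20]. By Chebyshev's inequality, there are $m$ light examples with probability at least $\frac12$. Selecting them gives $\mathcal R_S^{\rm mar}(f)=0$ in the second case. In the first case it gives $\mathcal R_S^{\rm mar}(f)\le(1-\eta)\rho=\rho-\sqrt{\rho\,m\log k/(18\ell)}$.

(b) Let $x_j=(\mathbf a_1+\mathbf a_{c_j}+\mathbf b_j)/\sqrt3$ for $j\le m$. For $s\in\{\pm1\}^m$, label $x_j$ with $c_j$ if $s_j=1$ and with $1$ otherwise. The weights $\frac12w_c=\sqrt3\big(\mathbf a_c+\sum_js_jv^j_c\mathbf b_j\big)$ satisfy $\frac14\|w_c-w_e\|^2\le6+3\,\mathcal C_{ce}^2/32\le\mathcal C_{ce}^2$. They have margin at least one on all these examples and on $(\mathbf a_1,1)$.

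Give each $x_j$ mass $p=1/(2\max\{\ell,m\})$, put the remaining mass on $(\mathbf a_1,1)$, and draw $s$ uniformly. Each $x_j$ is absent from $S$ with probability at least $\frac12$, and it is then misclassified with probability at least $\frac12$. So for some $s$ the expected error is at least $mp/4=\frac18\min\{1,m/\ell\}$. □

At constant confidence, the deviation terms of Theorems 1 and 2(a) differ by a factor $O\big(\sqrt{1+\log d/\log(1/\rho)}\big)$, which is constant for $\rho\le1/d$. In particular, for $\ell\ge Kd\,\Gamma$, the worst-case risk of a function in $\mathbb F_{\mathcal C}$ without margin violations on $S$ is

$$\Theta\big(\Gamma\log(\ell/\Gamma)/\ell\big),$$

with constants that do not depend on $d$ or $\mathcal C$.

## 4 Example: A Bound for Multi-class SVMs

We now specialize to kernel machines and then compare $\Gamma$ with the complexity terms of earlier bounds.

### 4.1 A Bound in Terms of the Learned Pairwise Distances

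Let $f_c=\langle w_c,\phi(\cdot)\rangle$ for a feature map with $\|\phi(x)\|\le1$. Theorem 1 applies when bounds on the distances $\|w_c-w_e\|$ are fixed in advance. The network can also be chosen after training. Let $\Gamma(f)$ be the value of (2) for $\mathcal C_{ce}=\frac12\|w_c-w_e\|$.

**Corollary 2** *With probability at least $1-\delta$, inequality (3) holds with $\Gamma(f)+d$ in place of $\Gamma$, simultaneously for all weight vectors $w_1,\dots,w_d$ with $\mathcal R(f)>0$.*

*Proof.* Put $\|f\|_\nu^2=\frac14\sum_{c<e}\nu_{ce}\|w_c-w_e\|^2$, a graph regularizer as in [21]. For admissible $\nu$, identity (5) writes $g_f((x,y),b)$ as the inner product of $\big(\frac12\sqrt{\nu_{ce}}(w_c-w_e)\big)_{c<e}$ and $\big(\theta^{yb}_{ce}\phi(x)\big)_{c<e}$. The first vector has norm $\|f\|_\nu$ and the second has norm at most one. Hence Proposition 1 applies to the class $\{f\mid\|f\|_\nu^2\le A\}$.

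Let $\mathcal N$ be the set of admissible networks with at most $4d$ nonzero weights, each a multiple of $1/d$ and at most $5d$. Then $|\mathcal N|\le(5d^4)^{4d}$. Given $f$, choose an admissible $\nu$ with $\|f\|_\nu^2\le D:=\Gamma(f)+1$. We turn $\nu$ into a member of $\mathcal N$ in three steps.

1. By the theorem of Batson, Spielman, and Srivastava [22], there is a network $\nu'$ with at most $4d$ nonzero weights whose quadratic form in (1) lies between one and nine times that of $\nu$. It is admissible, and comparing coordinate by coordinate gives $\|f\|_{\nu'}^2\le9D$.
2. Put $\nu''_{ce}=5\min\{\nu'_{ce},d\}$. The unit current flow $I$ between any two classes in $\nu'$ has $\sum I_{ce}^2/\nu'_{ce}\le1$ and $|I_{ce}|\le1$ [14]. Thus $\sum I_{ce}^2/\nu''_{ce}\le(1+4d/d)/5=1$, and $\nu''$ is admissible by Thomson's principle.
3. Round the weights of $\nu''$ up to multiples of $1/d$. This adds at most $4D$ to the cost, because (1), applied to each coordinate, gives $\frac14\|w_c-w_e\|^2\le D$.

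The resulting network lies in $\mathcal N$ and has cost at most $49D$. Apply Proposition 1 for all networks in $\mathcal N$ and all $A\in\{d,2d,4d,\dots\}$, with confidence parameter $\delta/(A|\mathcal N|)$. The additional term $\log(A|\mathcal N|)\le KA\log d$ is absorbed in the constant. □

Inserting unit vectors into (1) shows that every admissible network has $\sum_{c<e}\nu_{ce}\ge d/2$. If each class has an example with margin at least one, then $\frac12\|w_c-w_e\|\ge1$ for all pairs. In this case $\Gamma(f)\ge d/2$, and the additive $d$ only affects the constant.

### 4.2 All Pairs vs. the Cheapest Network

The uniform network $\nu_{ce}=2/d$ is admissible, because its quadratic form is $2\sum_c(u_c-\bar u)^2$, where $\bar u$ is the mean of the entries. Let $\mathcal C_{ce}$ be the smallest constants in Assumption 1, and let $\mathcal C_c$ be the corresponding constant for $\{f_c\mid f\in\mathbb F\}$. Then $\mathcal C_{ce}\le(\mathcal C_c+\mathcal C_e)/2$, and therefore

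$$\Gamma(\mathcal C)\le\frac2d\sum_{c<e}\mathcal C_{ce}^2\le\sum_c\mathcal C_c^2.\tag{11}$$

In the same way, $\Gamma(f)\le\frac1{2d}\sum_{c<e}\|w_c-w_e\|^2\le\frac12\sum_c\|w_c\|^2$. So the uniform network already turns the $\tilde O(d^2)$ of [4] into $\tilde O(\sqrt d)$ and recovers the complexity terms of [9, 10] quoted in the introduction. Those terms are at least of the order of the middle expression in (11). The cheapest network can cost far less:

| Pairwise complexities $\mathcal C_{ce}$ | $\frac2d\sum_{c<e}\mathcal C_{ce}^2$ | $\Gamma(\mathcal C)$ |
|---|---|---|
| all equal to $1$ | $d-1$ | $\Theta(d)$ |
| ordered classes, $\lvert c-e\rvert$ | $\Theta(d^3)$ | $(d-1)^2$ |
| graph distances in a square grid | $\Theta(d^2)$ | $O(d\log d)$ |
| graph distances in a cubic grid | $\Theta(d^{5/3})$ | $\Theta(d)$ |
| two equal groups, $1$ within and $\sqrt d$ across | $\Theta(d^2)$ | $\Theta(d)$ |

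For ordered classes, the path with weights $d-1$ gives the upper bound, and $u_c=c$ in (1) gives the lower bound. For the grids, use the grid edges. With unit weights, their effective resistances are $O(\log d)$ in the plane and $O(1)$ in space [23]. For two groups, join the centers of two stars and give every edge weight three. The lower bounds of order $d$ follow from $\sum\nu_{ce}\ge d/2$.

In the second and the last row, the sample size needed for a given guarantee drops by a factor of order $d$, up to logarithms. In these cases $\Gamma$ is of the order of $\max_{c<e}\mathcal C_{ce}^2$, so the whole problem is about as hard as its hardest pair.

## 5 Discussion

The network cost $\Gamma$ describes, matrix by matrix, what pairwise complexities imply about multi-class generalization. For $d=2$ and linear functions, (8) has the form of the tight bound of Larsen and Schalburg [3].

Assumption 1 is more specific than the arbitrary binary bound allowed in [4], and some restriction is necessary. Give each pair $c<e$ its own $V$ inputs. On each of them, let $(f_c,f_e)$ be freely $(4,2)$ or $(2,4)$, and let all other components vanish. Every binary class then has only $2^V$ sign patterns, while $V\binom d2$ inputs can be labeled independently with margin one. Binary risk bounds alone therefore cannot remove the sum over all pairs. Our complexities are also worst-case rather than empirical, and we have not optimized the constants.

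For risks well above $1/d$, a factor of up to $\sqrt{\log d}$ remains between our upper and lower bounds. The $\log d$ in (3) cannot be dropped for all function classes. There are set systems of VC dimension $O(V)$ whose $(d-1)$-fold unions have VC dimension $\Omega(Vd\log d)$ [24]. Let $f_1=0$, and let each other component be $2$ on such a set and $-2$ off it. Then $\Gamma=O(Vd)$, and the error regions for label $1$ are exactly these unions. Determining how much of this factor is needed for each individual matrix remains open.
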